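# Reconfiguration of Unlabeled Unit Squares Using Almost the Fewest Moves

Claude

*Autonomous unpublished manuscript*

**Abstract.** Unlabeled unit squares on the integer grid can be reconfigured with one sliding move each whenever they can be reconfigured at all. Minimizing the total number of moves is NP-hard, and to our knowledge only constant-factor approximations were known. We give an efficient polynomial-time approximation scheme. It applies in the plane, in rectilinear domains with holes and integer coordinates, and to unlabeled pebbles on any planar graph. We also obtain such a scheme for the non-fixed point-to-point connection problem in planar graphs. For unit cubes in a three-dimensional domain, minimizing the number of moves is APX-hard.

## 1 Introduction

In multi-robot motion planning, robots must travel from a start configuration to a target configuration without colliding. Deciding whether this is possible is PSPACE-hard for rectangles in a rectangle [18] and for congruent squares in a simple polygon [1]. Van der Horst, Löffler, Ophelders and Peters [19] studied squares that may each move only a constant number of times. They proved NP-hardness in every nontrivial scenario but one: unlabeled unit squares on the integer grid. For this scenario they gave a polynomial-time algorithm, and they asked whether optimal schedules can be computed.

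We measure a schedule by its number of moves. Călinescu, Dumitrescu and Pach [8] studied this objective for pebbles on a graph. For unlabeled pebbles, they showed that the problem is solvable in linear time on trees, NP-hard on the infinite grid, and APX-hard on general graphs. They also gave a 3-approximation. The problem has since reappeared as a model for arranging atoms in quantum simulators, and Cooper et al. [9] studied its parameterized complexity. See [7] for recent work on a labeled variant. We are not aware of an earlier approximation scheme, even for the grid.

Minimizing moves is a network design problem. In planar graphs with edge lengths, approximation schemes are known for Steiner tree [6] and Steiner forest [4, 15]. Our problem differs in two ways. First, its costs lie on vertices, a setting in which primal–dual methods give constant factors [10]. Second, no pairs of terminals are prescribed. Each component only needs as many starts as targets, as in the non-fixed point-to-point connection problem, which has a 2-approximation for edge lengths [17]. The usual dynamic program must then remember how many robots cross a separator at each vertex. This puts the size of the separator in the exponent.

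In this paper, we overcome both difficulties and get within a factor $1+\varepsilon$ of the fewest moves in time $f(\varepsilon)\,n^{O(1)}$. Since the optimum is an integer bounded by the number of robots, a running time polynomial in $1/\varepsilon$ as well would imply P = NP.

## 2 Preliminaries

We are given sets $S$ and $T$ of cells of the integer grid, with $|S|=|T|$. Each cell of $S$ holds a unit square. A *move* slides one square along any curve, without rotating it or overlapping another square. A *schedule* is a sequence of moves after which the squares occupy $T$, in any order. It is *monotonic* if no square moves twice. In the *bounded* scenario, the squares must stay in a rectilinear domain with integer coordinates, possibly with holes. In the *unbounded* scenario, they may use the whole plane.

In the *pebble* version, $S$ and $T$ are sets of vertices of a graph. A move takes one pebble along a path that holds no other pebble. We call both squares and pebbles *robots*.

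Let $\mathrm{OPT}$ be the fewest moves in a schedule, and let $m=|S\setminus T|$. Clearly $\mathrm{OPT}\ge m$. The input size is $n$, and $0<\varepsilon<1$. We write $O_\varepsilon(1)$ for a quantity bounded by a computable function of $\varepsilon$. Constants in $O(\cdot)$ without a subscript are absolute. An *efficient polynomial-time approximation scheme* (EPTAS) finds a $(1+\varepsilon)$-approximation in time $O_\varepsilon(1)\,n^{O(1)}$.

**Contributions.** In Section 3, we restate the problem in terms of charges. In Section 4, we split the charges into groups that are cheap to connect. In Section 5, we construct for each group a short subgraph that contains an almost optimal solution. This needs a version of the structure theorem of Borradaile, Klein and Mathieu [6] for vertex weights 0 and 1, which we prove by a matroid argument. In Section 6, we solve the problem on that subgraph up to a small additive error, using tables whose size does not depend on the charges. Section 7 combines these steps, and Section 8 treats cubes. Table 1 lists the results.

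| Scenario | Result | |
|---|---|---|
| Unlabeled unit grid squares, bounded or unbounded | EPTAS, even for $\mathrm{OPT}-m$ | Thm. 12 |
| Unlabeled pebbles on a planar graph | EPTAS | Thm. 12 |
| Non-fixed point-to-point connection, planar graph | EPTAS | Cor. 13 |
| Unlabeled unit grid cubes, bounded | APX-hard | Thm. 14 |

*Table 1: The scenarios and our results.*

## 3 From Moves to Charges

For squares, let $G$ be the graph of the cells in the workspace, where two cells are adjacent if they share a side. We merge each maximal run of identical rows without a start or target into one row, and do the same for columns. The graph then has polynomial size, and its paths lift to rectilinear paths in the workspace.

Give a vertex *weight* $w(v)=1$ if it lies in $S\cap T$, and weight 0 otherwise. Give it *charge* $\chi(v)=1$ on $S\setminus T$, charge $-1$ on $T\setminus S$, and charge 0 elsewhere. Vertices of nonzero charge are *terminals*. A subgraph $L$ *balances* $\chi$ if it contains all terminals and each of its components has total charge zero. Its weight $w(L)$ is the sum of its vertex weights.

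If $L$ balances $\chi$, then so does every supergraph of $L$. If $L$ balances $\chi$ and $\chi'$, then it balances $\chi\pm\chi'$. The next lemma is essentially in [8].

**Lemma 1.** *A schedule exists if and only if some subgraph balances $\chi$. In that case $\mathrm{OPT}=m+\min w(L)$, taken over all such subgraphs $L$. Any such $L$ yields, in polynomial time, a monotonic schedule with at most $m+w(L)$ moves.*

*Proof.* Given a schedule, delete the vertices whose initial robot never moves, and call the rest $L$. No robot can leave its component of $L$. This also holds for squares at fractional positions, since such a square overlaps a connected block of two or four cells of $L$. Hence $L$ balances $\chi$. All $m+w(L)$ robots that start in $L$ move.

Conversely, take a spanning tree of a component of a balancing subgraph. We reconfigure its robots monotonically by induction. Let $x$ be a leaf.

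- If $x$ is in both or neither of $S$ and $T$, delete it.
- If $x$ is only a target, move the nearest robot to it and delete it.
- If $x$ is only a start, let $y$ be the nearest target. Solve the instance without the vertex $x$ and without the requirement to fill $y$. Then move the robot from $x$ to $y$. ∎

From now on we consider the more general *balancing problem*. Its input is a planar graph with vertex weights in $\{0,1\}$ and charges in $\mathbb Z$ or $\mathbb Z_q$, written in binary. All terminals have weight 0. Let $c$ be the minimum weight of a balancing subgraph, let $t$ be the number of terminals, and put $\Lambda=c+t$.

We treat components separately, so assume that $G$ is connected and has total charge zero. We contract every edge between two vertices of weight 0, add their charges, and remove loops and parallel edges. This preserves $c$ and does not increase $t$. If no terminal remains, we are done.

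Give each edge the *length* $\ell(uv)=(w(u)+w(v))/2$, which is now $1/2$ or $1$. The length of a path is its weight with the two ends counted by half. The length of a cycle equals its weight. For a forest $F$ with at most $\lambda$ leaves,

$$\ell(F)=\tfrac12\sum_v w(v)\deg_F(v)\le w(F)+\lambda/2. \tag{1}$$

We write $\mathrm{St}(Q)$ for the minimum length of a tree that contains the vertex set $Q$.

## 4 Grouping the Terminals

Connecting all terminals may cost far more than balancing them. We therefore split them into groups, using the prize-collecting clustering of Bateni, Hajiaghayi and Marx.

**Theorem 2** ([4]). *Given a graph with nonnegative edge lengths and nonnegative vertex potentials $\varphi$, one can find in polynomial time a spanning subgraph $Z$ of length at most $2\sum_v\varphi(v)$ with the following property. For every subgraph $L$ there is a set of exceptional vertices, of total potential at most $\ell(L)$, such that any two other vertices connected in $L$ are connected in $Z$.*

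Let $L^*$ be an optimal solution. We may take it to be a forest whose leaves are terminals, so $\ell(L^*)\le\Lambda$ by (1).

The function that marks the vertex sets of nonzero total charge is proper in the sense of Goemans and Williamson [17]. Their algorithm thus finds a balancing forest $F_0$ of at most twice the minimum length, so $\ell(F_0)\le2\Lambda$. We prune $F_0$ until every vertex of degree below two is a terminal. Each of its trees $C$ then has $w(C)\le\ell(C)$.

Contract each tree $C$ to a vertex of potential $\ell(C)/\varepsilon$, give the other vertices potential 0, and apply Theorem 2. Two trees belong to the same *group* if they are connected in $Z$. Let $Q_i$ be the set of terminals in group $i$. Let $\chi_i$ agree with $\chi$ on $Q_i$ and vanish elsewhere, and let $c_i$ be the optimum for $\chi_i$. The union of solutions for all $\chi_i$ balances $\chi$.

**Lemma 3.** *The groups satisfy $\sum_i\mathrm{St}(Q_i)\le6\Lambda/\varepsilon$ and $\sum_i c_i\le c+2\varepsilon\Lambda$.*

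*Proof.* The first sum is at most $\ell(Z)+\ell(F_0)\le6\Lambda/\varepsilon$.

For the second, apply the property in Theorem 2 to the image of $L^*$ in the contracted graph. The exceptional trees have total length, and hence total weight, at most $\varepsilon\Lambda$. In each component $K$ of $L^*\cup F_0$, all other trees belong to one group $i(K)$. If there are no other trees, choose $i(K)$ arbitrarily.

Let $L_i$ consist of the exceptional trees of group $i$ and, for every $K$ with $i(K)=i$, of $L^*\cap K$ and the exceptional trees in $K$. With $C$ ranging over exceptional trees, we have

$$\chi_i=\sum_{K:\,i(K)=i}\Big(\chi|_K-\sum_{C\subseteq K}\chi|_C\Big)+\sum_{C\text{ in group }i}\chi|_C .$$

The subgraph $L_i$ balances every term on the right, so it balances $\chi_i$. Over all $i$, we use $L^*$ once and each exceptional tree at most twice. ∎

## 5 A Short Subgraph for Each Group

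Fix a group with terminal set $Q$. We want a subgraph of length $O_\varepsilon(1)\,\mathrm{St}(Q)$ that contains an almost optimal solution. We start from the brick decomposition of Borradaile, Klein and Mathieu.

Let $M$ be a connected subgraph of the plane graph $G$. Cutting along $M$ gives one graph $B$ for each face of $M$. It is bounded by a cycle $\partial B$ made of copies of vertices and edges of $M$, which inherit their weights and lengths. We call $B$ a *brick* if it has an edge outside $\partial B$. A path in $B$ is *$\varepsilon$-short* if each of its subpaths is at most $1+\varepsilon$ times as long as the distance in $B$ between its ends.

**Theorem 4** ([6], see also [5]). *Given a connected plane graph with nonnegative edge lengths and a vertex set $Q$, one can find in time $O_\varepsilon(1)\,n^{O(1)}$ a connected subgraph $M\supseteq Q$ with $\ell(M)\le O_\varepsilon(1)\,\mathrm{St}(Q)$ such that the following holds. The boundary of each brick $B$ consists of four possibly trivial paths, its west, north, east and south sides, and:*

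1. *Every proper subpath of the north or south side is $\varepsilon$-short in $B$.*
2. *The vertices of the south side are partitioned into at most $\kappa=O_\varepsilon(1)$ subpaths, called segments. The length of a segment from its first vertex to any of its vertices $x$ is at most $\varepsilon$ times the distance in $B$ from $x$ to any inner vertex of the north side.*
3. *The west and east sides of all bricks have total length $O(\varepsilon)\,\mathrm{St}(Q)$.*

We cannot simply reuse the rest of the argument in [6], because a tree with many branchings can be much longer than it is heavy. We simplify a solution inside a brick directly in terms of weight.

First we consider a subgraph attached to a single $\varepsilon$-short path. We keep a part of it around a few marked vertices, and replace everything else by parts of the path.

**Lemma 5.** *Let $P$ be a possibly empty $\varepsilon$-short path in a brick $B$. Let $J$ be a subgraph of $B$, and let $R$ be a set of at most $r$ of its vertices, where $r\ge1$. Put $A=V(J)\cap V(P)$ and $W=w(J-A)$. There are subgraphs $D\subseteq J$ containing $R$ and $\Gamma\subseteq P$ containing $A$ such that:*

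- *(a) vertices of $A\cup R$ that are connected in $J$ are connected in $D\cup\Gamma$;*
- *(b) $D$ has $O_{r,\varepsilon}(1)$ vertices on $P$;*
- *(c) $w(D)+w(\Gamma-A)\le(1+7\varepsilon)W+O_{r,\varepsilon}(1)$.*

*Proof.* Let $F$ be a maximal spanning forest of $J-A$. A *link* from $v\in F$ is a path that starts at $v$, runs in $F$, and ends with an edge of $J$ into $A$. Let $h(v)$ be the least weight of a link from $v$, not counting its last vertex. Put $h(v)=\infty$ if there is no link. Finite values of $h$ change by at most 1 along an edge of $F$. Along a lightest link, $h$ equals the remaining weight, so it does not increase.

Put $p=\lceil r/\varepsilon\rceil$ and

$$\tau_j=2^{-j}\max(W/p,\,2^{p+2})\qquad(0\le j\le p).$$

Note that $\tau_j\ge4$. In the subforest of $F$ on the vertices with $h>\tau_j$, let $U_j$ be the union of the components that meet $R$. These sets grow with $j$. An *exit* of $U_j$ is a vertex outside $U_j$ that is adjacent to it in $F$. Let $e_j$ be the number of exits.

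Let $j<p$. An exit $v$ satisfies $\tau_j-1<h(v)\le\tau_j$, so its lightest link avoids $U_j$. The initial part of that link on which $h>\tau_{j+1}$ lies in $U_{j+1}\setminus U_j$. This part has weight at least $h(v)-\tau_{j+1}\ge\tau_j/4$. Since $F$ is a forest, these parts are disjoint for exits of the same component of $U_j$. There are at most $r$ components, so

$$e_j\tau_j/4\le r\,w(U_{j+1}\setminus U_j).$$

Fix $j<p$ with $w(U_{j+1}\setminus U_j)\le W/p$. Then $e_j\tau_j\le4\varepsilon W$, and hence $e_j\le4p2^p$.

Let $D$ consist of $R$, $U_j$, all edges of $F$ with an end in $U_j$, and one lightest link from each exit and from each vertex of $R\setminus(A\cup U_j)$. All these links start at a vertex with $h\le\tau_j$. Their total weight is thus at most

$$(e_j+r)(\tau_j+1)\le5\varepsilon W+O_{r,\varepsilon}(1).$$

Only vertices of $R$ and ends of links can lie on $P$, which gives (b).

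A *piece* is a component $K$ of $F-U_j$ that is adjacent in $J$ to a vertex of $A$. We also regard an edge of $J$ within $A$ as an empty piece, adjacent to the two ends of that edge. The *span* of a piece is the subpath of $P$ between its first and last neighbors $a,b\in A$. Let $\Gamma$ consist of $A$ and all spans.

If $a\ne b$, their distance in $B$ is at most $w(K)+(w(a)+w(b))/2$. Since $P$ is $\varepsilon$-short, the inner vertices of the span weigh at most $(1+\varepsilon)w(K)+\varepsilon$. This weight is an integer, so it vanishes if $w(K)=0$. In every case it is at most $(1+2\varepsilon)w(K)$. Adding the weights of $U_j$, the links and the spans gives (c).

For (a), take a path in $J$ between two vertices of $A\cup R$. We may assume that its edges in $J-A$ belong to $F$. Consider a maximal stretch of it in one component of $F-U_j$. At each end of the stretch, the path either continues into $A$, or is at an exit or a vertex of $R$. In the first case it continues to a vertex of the span of that component. In the second case a link in $D$ leads to that span. We can therefore replace each stretch by links and part of a span. Edges within $A$ are replaced by their spans. ∎

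A solution may attach to both the north and the south side. We show that, after buying a small part of the south side, a constant number of vertices separates the two kinds of attachment. We then apply Lemma 5 to each kind.

**Lemma 6.** *Let $F$ be a subgraph of a brick $B$. Put $W=w(F-V(\partial B))$, and let $\omega$ be the total length of the west and east sides. There are subgraphs $D\subseteq B$ and $\Gamma\subseteq\partial B$, and $O_\varepsilon(1)$ vertices of $\partial B$ called ports, such that:*

- *(a) any two vertices of $\partial B$ connected in $F$ are joined by a concatenation of paths in $\Gamma$ and port-to-port paths in $D$;*
- *(b) $w(D)+w(\Gamma-V(F))\le(1+O(\varepsilon))W+O(\omega)+O_\varepsilon(1)$.*

*Proof.* Let $P^+$ and $P^-$ be the north and south sides without their end vertices. Both are $\varepsilon$-short. A *crossing* is a path in $F$ from $P^-$ to $P^+$ with no inner vertex on $\partial B$. Call a set of vertices of $P^-$ *independent* if there are vertex-disjoint crossings starting at all of them. The independent sets form a matroid, namely a gammoid [20].

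Say that a vertex of $P^-$ *covers* itself and all earlier vertices of its segment. Among the independent sets with at most one vertex per segment, choose a set $I$ that covers the most vertices. Then $|I|\le\kappa$.

No $\kappa+1$ uncovered vertices are independent. Otherwise, the exchange property would let us add one of them, say $y$, to $I$. After removing the old vertex of $I$ in the segment of $y$, if there is one, we would cover more. By Menger's theorem, a set $X$ of at most $\kappa$ vertices of $F$ therefore meets every crossing that starts at an uncovered vertex.

Let $Y$ be the union of the west side, the east side and the $|I|$ covered subpaths. The disjoint crossings from $I$ have total length at most $W+\kappa$. Hence Theorem 4(2) gives

$$w(Y)\le\varepsilon W+\omega+O_\varepsilon(1).$$

Let $R$ consist of $X$ and one vertex from each of the at most $\kappa+2$ paths that form $Y$.

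Partition the edges of $F$ into *fragments*, putting two edges together if they are connected through vertices outside $X\cup V(\partial B)$. Let $F^+$ be the union of the fragments that contain a vertex of $P^+-X$. Let $F^-$ be the union of the others. By the choice of $X$, the graph $F^+$ contains no uncovered vertex of $P^--X$. So for each sign, every boundary vertex of $F^\pm$ lies in $P^\pm\cup Y\cup X$.

Apply Lemma 5 to $J^\pm=F^\pm\cup Y\cup X$, with the path $P^\pm$ and the set $R$. Denote the objects in that lemma by $A^\pm$, $W^\pm$, $D^\pm$ and $\Gamma^\pm$. Put

$$D=D^+\cup D^-,\qquad \Gamma=\Gamma^+\cup\Gamma^-\cup Y.$$

The ports are the vertices of $D^+$ on $P^+$, those of $D^-$ on $P^-$, and those of $R$ on $\partial B$.

An interior vertex outside $X$ belongs to at most one fragment, so $W^++W^-\le W+2w(Y)+2\kappa$. Since $A^\pm\subseteq V(F)\cup V(Y)$, statement (b) follows from Lemma 5(c).

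For (a), cut a path of $F$ at its vertices in $X\cup V(\partial B)$. Each part lies in one fragment, say in $J^+$, and has its ends in $A^+\cup Y\cup X$. From an end in $Y$ we walk along $Y$ to $R$. Lemma 5(a) then gives a connection in $D^+\cup\Gamma^+$, which switches between these two graphs only at ports. Where two parts meet at an interior vertex, that vertex lies in $X$ and the new walk simply continues in $D$. ∎

We can now build the subgraph. Let $\theta=O_\varepsilon(1)$ be a sufficiently large integer. On each brick, greedily choose at most $\theta$ boundary vertices as *portals*, so that every boundary vertex is within $\ell(\partial B)/\theta$ of a portal along $\partial B$.

For each nonempty set of portals, store a minimum-weight tree in $B$ that contains them and has only portals as leaves. The Dreyfus–Wagner dynamic program [11], which works equally well with vertex weights, finds these trees in time $2^{O(\theta)}n^{O(1)}$. Let $H$ be the union of $M$ and the images in $G$ of all stored trees.

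**Lemma 7.** *The graph $H$ is connected, and $\ell(H)\le O_\varepsilon(1)\,\mathrm{St}(Q)$. If $L\subseteq G$ balances a charge function with terminal set $Q$, then so does a subgraph of $H$ of weight at most $(1+O(\varepsilon))w(L)+O(\varepsilon)\,\mathrm{St}(Q)$.*

*Proof.* Every stored tree meets $M$. Its weight is at most $w(\partial B)=\ell(\partial B)$, so by (1) its length is at most $(1+\theta)\ell(\partial B)$. Since $\sum_B\ell(\partial B)\le2\ell(M)$, the first claim follows.

For the second, keep $L\cap M$. In each brick $B$, let $F$ consist of the edges of $L$ outside $\partial B$ and their ends. We replace $F$ by a subgraph that preserves its connections between boundary vertices. The boundary vertices of $F$ are already paid for in $L\cap M$. Define $W$ and $\omega$ as in Lemma 6.

Suppose that $\ell(\partial B)<\theta/2$. Edges have length at least $1/2$, so every boundary vertex is a portal. Replace each component of $F$ by the stored tree for its boundary vertices, or drop it if it has none. The new vertices weigh at most $W$.

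Now suppose that $\ell(\partial B)\ge\theta/2$, and apply Lemma 6. Join each port to a portal by a boundary path of weight at most $\ell(\partial B)/\theta+1$. Add these paths to both $D$ and $\Gamma$. Then replace each component of $D$ by the stored tree for the portals it contains, or drop it if it contains none. By Lemma 6(a), these trees and $\Gamma$ preserve the required connections. Since $1\le2\ell(\partial B)/\theta$, the new vertices weigh at most

$$(1+O(\varepsilon))W+O(\omega)+O_\varepsilon(1)\,\ell(\partial B)/\theta,$$

where the constants do not depend on $\theta$.

Sum over all bricks. The terms $W$ and $w(L\cap M)$ add up to at most $w(L)$. The terms $\omega$ add up to $O(\varepsilon)\,\mathrm{St}(Q)$. For large enough $\theta$, the last terms add up to at most $\varepsilon\,\mathrm{St}(Q)$. Terminals connected in $L$ remain connected, so the new subgraph is balancing. ∎

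## 6 Balancing with a Small Additive Error

It remains to solve the balancing problem on $H$ with additive error $\delta\,\ell(H)$, for a small $\delta>0$. We first turn it into a system of equations.

Orient the edges of $H$. Using a spanning tree, find a flow $f_0$ whose net outflow at each vertex equals its charge. Circulations in a connected plane graph are exactly the differences of potentials on the faces. So the flows with these outflows are exactly

$$f_\pi(e)=f_0(e)+\pi(\mathrm{left}(e))-\pi(\mathrm{right}(e)),$$

where $\pi$ assigns an element of $\mathbb Z$ or $\mathbb Z_q$ to each face. The edges with nonzero flow and their ends form a balancing subgraph. Conversely, every balancing subgraph carries such a flow.

We regard the faces as *variables*. Each vertex of weight 1 gives a *constraint*, which demands $f_\pi(e)=0$ on all its edges. Thus a constraint is a set of equations $\pi(x)-\pi(y)=a$ that must hold together. The least number of violated constraints equals the least weight of a balancing subgraph.

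There are $N=2\ell(H)$ equations in total. The incidence graph of variables and constraints is planar, since it is a subgraph of the vertex–face graph of $H$. Throughout this section, an equation with $x=y$ is evaluated at once and is not stored. Constraints whose truth is decided in this way are set aside.

Our first goal is to arrange the variables in a shallow rooted forest. The *depth* of a forest is the largest number of vertices on a root-to-leaf path. A *chain* is a subset of such a path. The next lemma adapts an argument used for vertex deletion by Dvořák and Sereni [13]. It relies on standard properties of layerings of chordal graphs (see [12]).

**Lemma 8.** *Let a chordal graph have no clique of more than $k$ vertices, and let $r\ge1$ be an integer. In time $O_{k,r}(1)\,n^{O(1)}$ one can list $r^{k-1}$ rooted forests on its vertices, each of depth at most $r^{k-1}$, such that every clique is a chain in all but a fraction $(2^{k-1}-1)/r$ of them.*

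*Proof.* For $k=1$, make every vertex a root. For $k>1$, treat each component separately, and let $V_0,V_1,\dots$ be its breadth-first layers from one vertex.

Let $C$ be a component of a layer $V_i$ with $i\ge1$, and let $\sigma(C)$ be its set of neighbors in $V_{i-1}$. This set is a clique. Otherwise, two nonadjacent members would lie on an induced cycle through $C$ and the earlier layers. It follows that adjacent vertices of $C$ have nested neighborhoods in $V_{i-1}$, since there is no induced 4-cycle. Every clique of $C$ therefore has a common neighbor in $V_{i-1}$, and has at most $k-1$ vertices.

Apply induction to every component of every layer. Choose one index into the resulting lists, the same for all components, and a residue $s$ modulo $r$. For a component $C$ of $V_i$ with $i\ge1$, suppose that $i\not\equiv s$ and that $\sigma(C)$ is a chain. Then we make the roots of the forest on $C$ children of the deepest vertex of $\sigma(C)$. A root-to-leaf path meets at most $r$ layers, which gives the bound on the depth.

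A clique lies in $C\cup\sigma(C)$ for some $C$, or equals $V_0$. In the first case it is a chain provided that its part in $C$ is a chain, $\sigma(C)$ is a chain, and $i\not\equiv s$. This fails for at most a fraction $2(2^{k-2}-1)/r+1/r$ of the choices. ∎

Suppose now that the variables form a forest of depth $d$, and that the variables of each constraint form a chain. A table indexed by the values of all ancestors would be too large. However, an assignment satisfies at most $d^2$ distinct equations on a chain. We can therefore afford to forget every equation that matters to only a few constraints.

Attach each constraint as a leaf below its deepest variable. Let $n_u$ be the number of constraints in the subtree of a node $u$, and discard nodes with $n_u=0$. Put $\eta=\delta/d^3$. From the leaves upward, we define a set $E_u$ of equations on the proper ancestors of $u$.

For a constraint $u$, the set $E_u$ consists of its equations. For a variable $v$, call an equation *popular* if the children $u$ that have it in $E_u$ satisfy $\sum n_u\ge\eta n_v$. Let $\Pi_v$ be the set of popular equations. Those that involve $v$ are its *candidates*, and we write them as $\pi(v)=\pi(x)+a$. The set $E_v$ consists of:

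- the popular equations that do not involve $v$;
- the equation $\pi(x)+a=\pi(y)+b$, for any two candidates $\pi(v)=\pi(x)+a$ and $\pi(v)=\pi(y)+b$.

Next we define a table entry $\Psi_u(E)$ for each $E\subseteq E_u$. For a constraint it is 1 if $E=E_u$, and 0 otherwise.

For a variable $v$, an *option* is either one candidate or none. Given $E\subseteq E_v$ and an option, let $E'$ contain $E\cap\Pi_v$. If the option is $\pi(v)=\pi(x)+a$, let $E'$ also contain every candidate $\pi(v)=\pi(y)+b$ for which $\pi(x)+a=\pi(y)+b$ lies in $E$ or is trivially true. We set

$$\Psi_v(E)=\max_{\text{options}}\ \sum_{u\text{ child of }v}\Psi_u(E'\cap E_u).$$

**Lemma 9.** *Suppose that there are at most $N$ constraints, each with at most $1/\delta$ equations, and that the variables of each form a chain in a given forest of depth $d$. In time $O_{d,\delta}(1)\,n^{O(1)}$ one can find an assignment that violates at most $\delta N$ more constraints than an optimal one.*

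*Proof.* If $|E_u|\le g$ for all children of $v$, then $|\Pi_v|\le g/\eta$ and $|E_v|\le g/\eta+(g/\eta)^2$. So all tables have size $O_{d,\delta}(1)$. Each constant in an equation is a signed sum of at most $2^d$ input constants. This gives the running time.

Any assignment to the proper ancestors of $u$ that satisfies $E$ can be extended to satisfy at least $\Psi_u(E)$ constraints in the subtree of $u$. To see this at a variable $v$, follow a maximizing option, and put $\pi(v)=0$ if that option is none. All equations of $E'$ then hold, and we continue with the children.

Conversely, fix any assignment $\pi$. Let $E_u^\pi$ be the set of equations of $E_u$ that it satisfies, and let $s_u$ count the constraints it satisfies in the subtree of $u$. Let $d_u$ be the height of that subtree, where constraints have height 0. We claim that

$$\Psi_u(E_u^\pi)\ge s_u-d_u\,d^2\eta\,n_u. \tag{2}$$

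This is clear for constraints. At a variable $v$, take $E=E_v^\pi$ and choose a candidate that $\pi$ satisfies, or none if there is no such candidate. Then $E'$ is exactly the set of popular equations that $\pi$ satisfies. Hence $E'\cap E_u=E_u^\pi$ for a child $u$, unless $E_u$ contains a satisfied equation that is not popular.

At most $d^2$ equations on $v$ and its ancestors are satisfied. The affected children thus hold at most $d^2\eta n_v$ constraints in total. Using zero as a lower bound for them, and induction for the others, gives (2).

A root has $E_u=\emptyset$. Summing (2) over the roots bounds the loss by $d^3\eta N=\delta N$. ∎

**Theorem 10.** *Given a feasible balancing problem on a connected plane graph $H$ and $0<\delta<1$, one can find in time $O_\delta(1)\,n^{O(1)}$ a solution whose weight exceeds the optimum by at most $8\delta\,\ell(H)$.*

*Proof.* We discard constraints in three steps, at most $\delta N$ in each.

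First, discard the constraints with more than $1/\delta$ equations.

Second, run a breadth-first search from a variable in each component of the incidence graph. Constraints occupy the odd layers. Discard those in every $\lceil1/\delta\rceil$-th odd layer, using the best offset. Each remaining component spans $O(1/\delta)$ layers of a planar graph. It therefore has a tree decomposition of width $O(1/\delta)$, which can be found in polynomial time [3, 16].

Third, replace each constraint in a bag by its at most $2/\delta$ variables, and make every bag a clique. This gives a chordal graph on the variables with cliques of size at most $k=O(1/\delta^2)$. The variables of each remaining constraint form a clique. Apply Lemma 8 with $r=\lceil2^k/\delta\rceil$. In one of the forests, at most $\delta N$ constraints fail to be chains. Discard them.

Lemma 9 now loses at most another $\delta N$. The total error is at most $4\delta N=8\delta\,\ell(H)$. ∎

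## 7 Squares and Pebbles

Our algorithm forms the groups of Section 4, builds the subgraph of Section 5 for each group, and applies Section 6 to that subgraph. It returns the union of the solutions.

**Theorem 11.** *Consider a feasible balancing problem on a planar graph with vertex weights in $\{0,1\}$, with optimum $c$ and with $t$ terminals, all of weight 0. A solution of weight at most $c+\varepsilon(c+t)$ can be found deterministically in time $O_\varepsilon(1)\,n^{O(1)}$.*

*Proof.* Form the groups with parameter $\varepsilon$. Build the subgraph $H_i$ for group $i$ with parameter $\varepsilon^2$. By Lemma 7, we can choose $\delta$ depending only on $\varepsilon$ such that $8\delta\,\ell(H_i)\le\varepsilon^2\,\mathrm{St}(Q_i)$. Apply Theorem 10 to $H_i$ and $\chi_i$. The union of the solutions balances $\chi$. By Lemmas 7 and 3, its weight is at most

$$\sum_i\Big((1+O(\varepsilon^2))c_i+O(\varepsilon^2)\,\mathrm{St}(Q_i)\Big)\le c+O(\varepsilon)\Lambda .$$

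Dividing $\varepsilon$ by a suitable constant completes the proof. ∎

**Theorem 12.** *For unlabeled unit squares with starts and targets on the integer grid, in the bounded or unbounded scenario, one can compute a monotonic schedule with at most*

$$m+(1+\varepsilon)(\mathrm{OPT}-m)\le(1+\varepsilon)\,\mathrm{OPT}$$

*moves, or report that no schedule exists, in time $O_\varepsilon(1)\,n^{O(1)}$. For unlabeled pebbles on any planar graph, the same holds with the bound $(1+\varepsilon)\,\mathrm{OPT}$.*

*Proof.* By Lemma 1, a schedule exists exactly when every component of $G$ has total charge zero, and then $\mathrm{OPT}=m+c$. Theorem 11 and Lemma 1 give a monotonic schedule with at most $m+c+\varepsilon(c+t)$ moves. Since $t\le2m$, this is at most $(1+2\varepsilon)\,\mathrm{OPT}$.

For squares, count $t$ after the contractions of Section 3. In an optimal solution, each terminal is adjacent to a vertex of weight 1. Such a vertex has at most four neighbors, so $t\le4c$. The schedule thus has at most $m+(1+5\varepsilon)c$ moves. Replace $\varepsilon$ by $\varepsilon/5$. ∎

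Theorem 11 also covers edge costs. In the *non-fixed point-to-point connection* problem, we seek a balancing subgraph of minimum total edge cost. The usual version has charges in $\{-1,0,1\}$.

**Corollary 13.** *Non-fixed point-to-point connection has an EPTAS on planar graphs with nonnegative rational edge costs, even for arbitrary charges in $\mathbb Z$ or $\mathbb Z_q$.*

*Proof.* Let the graph have $\nu$ vertices and optimum $z$. Using [17], compute $z'$ with $z\le z'\le2z$. We may assume that $z'>0$. Delete all edges of cost above $z'$, and put $\mu=\varepsilon z'/\nu$. Give the original vertices weight 0. Subdivide each edge of cost $a$ by $\lceil a/\mu\rceil$ uncharged vertices of weight 1.

Some optimal solution is a forest, so $c\le z/\mu+\nu$. Also $t\le\nu$. Apply Theorem 11, and keep the original edges whose whole path is used. They balance the charges and cost at most $\mu(c+\varepsilon(c+t))\le(1+O(\varepsilon))z$. ∎

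## 8 Cubes

Theorem 12 does not extend to three dimensions, because corridors can then realize any graph of small degree. We give a covering reduction in the spirit of the hardness proof for general graphs in [8]. It starts from Vertex Cover on cubic graphs, which is APX-hard [2].

Let $K$ be a cubic graph with $m$ edges. Make each vertex of $K$ both a start and a target. Subdivide each edge by a vertex that is only a start. Add a path of $m$ vertices that are only targets, and join each vertex of $K$ to its own vertex of this path.

The resulting graph has maximum degree four. It has a crossing-free orthogonal drawing in $\mathbb Z^3$ of polynomial size, computable in polynomial time [14]. After doubling all coordinates, the grid points on the drawing induce a subdivision of the graph. The domain is the union of the corresponding unit cells.

**Theorem 14.** *Minimizing the number of moves is APX-hard for unlabeled unit cubes in a domain made of cells of the three-dimensional grid.*

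*Proof.* Lemma 1 holds for cubes with the same proof. A balancing subgraph must contain an endpoint of every edge of $K$, since the start on that edge must be connected to negative charge. Conversely, any vertex cover, together with all vertices of weight 0, induces a connected and hence balancing subgraph.

So $\mathrm{OPT}=m+\mathrm{vc}(K)$, where $\mathrm{vc}(K)$ is the size of a minimum vertex cover. Since $m\le3\,\mathrm{vc}(K)$, a $(1+\varepsilon)$-approximate schedule gives a vertex cover of size at most $(1+4\varepsilon)\,\mathrm{vc}(K)$. ∎

## 9 Conclusion

For unlabeled unit grid squares and unlabeled pebbles on planar graphs, the fewest moves can be approximated arbitrarily well, with no robot moving twice. Our running time grows very quickly with $1/\varepsilon$, so the algorithm is not practical. It would be interesting to reach $2^{\mathrm{poly}(1/\varepsilon)}n^{O(1)}$. Our guarantee for $\mathrm{OPT}-m$ uses the bounded degree of the grid, and we do not know whether it holds on all planar graphs. Finally, we count moves but ignore their lengths. Is there an approximation scheme for a weighted sum of the number of moves and the distance traveled?

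## References

1. M. Abrahamsen, K. Buchin, M. Buchin, L. Kleist, M. Löffler, L. Schlipf, A. Schulz, J. Stade. Reconfiguration of unit squares and disks: PSPACE-hardness in simple settings. arXiv:2412.21017, 2024.
2. P. Alimonti, V. Kann. Some APX-completeness results for cubic graphs. *Theoret. Comput. Sci.* 237, 2000.
3. B. S. Baker. Approximation algorithms for NP-complete problems on planar graphs. *J. ACM* 41, 1994.
4. M. Bateni, M. Hajiaghayi, D. Marx. Approximation schemes for Steiner forest on planar graphs and graphs of bounded treewidth. *J. ACM* 58, 2011.
5. G. Borradaile, E. D. Demaine, S. Tazari. Polynomial-time approximation schemes for subset-connectivity problems in bounded-genus graphs. *Algorithmica* 68, 2014.
6. G. Borradaile, P. Klein, C. Mathieu. An $O(n\log n)$ approximation scheme for Steiner tree in planar graphs. *ACM Trans. Algorithms* 5, 2009.
7. N. Bousquet, R. El Sabeh, A. E. Mouawad, N. Nishimura. On the complexity of the single-move labeled token routing problem. arXiv:2610.09084, 2026.
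8. G. Călinescu, A. Dumitrescu, J. Pach. Reconfigurations in graphs and grids. *SIAM J. Discrete Math.* 22, 2008.
9. A. Cooper, S. Maaz, A. E. Mouawad, N. Nishimura. Parameterized complexity of reconfiguration of atoms. *Proc. WALCOM*, 2022.
10. E. D. Demaine, M. Hajiaghayi, P. Klein. Node-weighted Steiner tree and group Steiner tree in planar graphs. *ACM Trans. Algorithms* 10, 2014.
11. S. E. Dreyfus, R. A. Wagner. The Steiner problem in graphs. *Networks* 1, 1971.
12. V. Dujmović, P. Morin, D. R. Wood. Layout of graphs with bounded tree-width. *SIAM J. Comput.* 34, 2005.
13. Z. Dvořák, J.-S. Sereni. On fractional fragility rates of graph classes. *Electron. J. Combin.* 27, 2020.
14. P. Eades, A. Symvonis, S. Whitesides. Three-dimensional orthogonal graph drawing algorithms. *Discrete Appl. Math.* 103, 2000.
15. D. Eisenstat, P. Klein, C. Mathieu. An efficient polynomial-time approximation scheme for Steiner forest in planar graphs. *Proc. SODA*, 2012.
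16. D. Eppstein. Subgraph isomorphism in planar graphs and related problems. *J. Graph Algorithms Appl.* 3, 1999.
17. M. X. Goemans, D. P. Williamson. A general approximation technique for constrained forest problems. *SIAM J. Comput.* 24, 1995.
18. J. E. Hopcroft, J. T. Schwartz, M. Sharir. On the complexity of motion planning for multiple independent objects; PSPACE-hardness of the "warehouseman's problem". *Int. J. Robotics Res.* 3, 1984.
19. T. van der Horst, M. Löffler, T. Ophelders, T. Peters. Reconfiguration of squares using a constant number of moves each. arXiv:2603.05203, 2026.
20. J. H. Mason. On a class of matroids arising from paths in graphs. *Proc. London Math. Soc.* 25, 1972.
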